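# How Close Can One Cointegration Test Come to the Semiparametric Power Envelope? Sharp Bounds at Small Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou (2023) derived the semiparametric power envelope for invariant tests of no cointegration in a $p$-dimensional vector autoregression. The test that attains the envelope changes with the alternative. We determine how close a single test can come to the whole envelope, in the limit experiment without a time trend, for fixed $p\ge2$ and level $\alpha\to0$. Let $x=\log(1/\alpha)$, and let $j$ be the smallest eigenvalue of the standardized Fisher information. The largest power loss of the semiparametric Johansen trace test over all local alternatives, explosive ones included, is asymptotic to
$$\big(\lfloor 3p^2/2\rfloor-1\big)\frac{\log x}{2\sqrt{\pi jx}}.$$
A modified trace test reduces this loss by an explicit fraction between $1/8$ and $1/5$, and no invariant test does better to first order. The constant comes from the null tail of the trace statistic. Up to logarithmic factors, this tail is that of a $\chi^2$ law with $\lfloor 3p^2/2\rfloor$ degrees of freedom, although only $p^2$ restrictions are tested. The tail result includes Johansen's Gaussian limit law without deterministic terms. With a time trend, the largest loss of the semiparametric Saikkonen–Lütkepohl test tends to one.

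## 1 Introduction

Since Engle and Granger (1987) and Johansen (1988, 1991), tests of the cointegration rank have been a standard first step in modelling trending series. No uniformly most powerful test is available, so procedures are judged against a power envelope, which records the best power attainable at each alternative separately. For unit roots, Elliott, Rothenberg and Stock (1996) found the Gaussian envelope, and Jansson (2008) and Zhou, van den Akker and Werker (2019) found semiparametric ones. Zhou (2023) extended the semiparametric theory to cointegration. Jansson and Nielsen (2012) and Boswijk, Jansson and Nielsen (2015) studied likelihood ratio tests, whose good local power they documented numerically.

This paper asks how much of Zhou's envelope one test can deliver. His optimality theorem is pointwise: the test is tuned to the alternative. For practical use he proposes semiparametric versions of Johansen's trace test and of the test of Saikkonen and Lütkepohl (2000) (hereafter SL). He attributes their simulated distance from the envelope to finite samples and density estimation. We show that part of the distance survives in the limit experiment, and we evaluate it at small levels. Our criterion is the *maximal shortcoming*, the largest difference between the envelope and the power of a test. A test that minimizes it is called most stringent (Lehmann and Romano, 2005, Section 8.6).

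We make three contributions for the model without a time trend. First, we find the tail of the null distribution of the trace statistic up to logarithmic factors (Theorem 3.1). For $p=1$, the Gaussian case is covered by the explicit results of Abadir (1995). For $p\ge2$ there are analytic and numerical approximations (Doornik, 1998; Larsson, 1999; MacKinnon, Haug and Michelis, 1999) and results for growing dimension (Onatski and Wang, 2018; Bykhovskaya and Gorin, 2022). To our knowledge, the polynomial factor in the tail had not been identified, even under Gaussianity.

Second, we prove that the maximal shortcoming of the trace test tends to zero with the level, and we find its rate and constant (Theorem 4.1). The closest precedents are Oosterhoff and van Zwet (1972) and Kallenberg (1978, 1981). They studied the shortcoming and deficiency of likelihood ratio tests at vanishing levels in multinomial and exponential families, and we borrow their asymptotic regime. In those families the loss is governed by the number of parameters. Here the information matrix is random and can be very badly conditioned, and the parameter count gives the wrong answer.

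Third, we prove a lower bound for all invariant tests and construct a test that attains it (Theorems 4.2 and 4.3). For every $p\ge2$, the trace test has the optimal rate but not the optimal constant.

Section 2 describes the model, and Section 3 gives the tail of the trace statistic. Section 4 contains the bounds on the distance to the envelope. Section 5 tabulates the constants, and Section 6 discusses the time-trend case. Proofs are in the Appendix.

## 2 Model

The observations $\mathbf y_1,\dots,\mathbf y_T\in\mathbb R^p$ satisfy
$$\mathbf y_t=\boldsymbol\mu+\boldsymbol\tau t+\mathbf x_t,\qquad \Delta\mathbf x_t=T^{-1}C\,\mathbf x_{t-1}+\boldsymbol\varepsilon_t,\qquad \mathbf x_0=\mathbf 0 .$$
The null hypothesis is $C=0$, and the alternative $C$ ranges over $\mathbb R^{p\times p}$. Until Section 6 we take $\boldsymbol\tau=\mathbf 0$.

**Assumption 1.** The innovations are i.i.d. Their density $f$ is positive and absolutely continuous, with mean zero, finite nonsingular covariance $\Sigma$, and finite Fisher information for location $J_f$.

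After a linear change of coordinates, $\Sigma=I$ and $J_f=J=\operatorname{diag}(j_1,\dots,j_p)$, where $1\le j_1\le\dots\le j_p$ are the eigenvalues of $\Sigma J_f$. Put $j=j_1$ and $\Gamma=(J-I)^{1/2}$. Gaussian innovations have $J=I$.

We use the following description of the limit $T\to\infty$ (Zhou, 2023, Theorems 3.1 and 3.2 and equation (18)). Under $P_0$, let $W$ and $V$ be independent standard Brownian motions in $\mathbb R^p$, and let $\widetilde W=W-\int W$. Integrals without limits are over $[0,1]$. The maximal invariant with respect to local perturbations of $f$ has log-likelihood ratio
$$L(C)=\int(CW)'dW+\int(\Gamma C\widetilde W)'dV-\tfrac12Q(C),\qquad Q(C)=\int|CW|^2+\int|\Gamma C\widetilde W|^2 .$$
Define $dP_C=e^{L(C)}dP_0$. The limiting power function of an asymptotically invariant test has the form $C\mapsto E_C\phi$ for a test $\phi$ based on $(W,V)$. From now on, "test" means such a $\phi$. Thus $T\to\infty$ first, with $p$ and $J$ fixed.

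The semiparametric power envelope and the maximal shortcoming of a level-$\alpha$ test are
$$\pi_\alpha(C)=\max\{E_C\phi:E_0\phi\le\alpha\},\qquad \operatorname{gap}_\alpha(\phi)=\sup_{C\in\mathbb R^{p\times p}}\{\pi_\alpha(C)-E_C\phi\}.$$

Let $\widehat C$ maximize $L$, and put $L^*=L(\widehat C)$ and $M=\int WW'$. Then
$$L(C)=L^*-\tfrac12Q(C-\widehat C),\qquad \operatorname{tr}(CMC')\le Q(C)\le j_p\operatorname{tr}(CMC').\tag{1}$$
The semiparametric Johansen trace statistic is $\Lambda=2L^*$. For $J=I$ it is the classical limit $\operatorname{tr}\{\int dW\,W'\,M^{-1}\int W\,dW'\}$. The trace test is $\phi^{\rm tr}_\alpha=1\{L^*>t_\alpha\}$, where $t_\alpha$ is the $1-\alpha$ quantile of $L^*$ under $P_0$.

## 3 The Tail of the Trace Statistic

Put $d_p=\lfloor 3p^2/2\rfloor=p^2+2\lfloor p^2/4\rfloor$.

**Theorem 3.1.** *For every $p\ge1$ and $J$ there is a constant $K$ such that, for all large $t$,*
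$$(\log t)^{-K}\le\frac{P_0(\Lambda>2t)}{t^{d_p/2-1}e^{-t}}\le(\log t)^{K}.$$
*Consequently, with $x=\log(1/\alpha)$,*
$$t_\alpha=x+(d_p/2-1)\log x+O(\log\log x).$$

The upper bound is proved by sorting paths according to the shape of $M$. Each shape contributes at most a $\chi^2_{p^2}$ tail, up to logarithms. The relevant eigenvalues of $M$ lie between the orders $1/t$ and $t$, and this range contains about $t^{\lfloor p^2/4\rfloor}$ different shapes.

The lower bound shows that the count is not wasteful. It uses alternatives for which about half of the roots are strongly mean reverting and the others are explosive.

## 4 Distance to the Semiparametric Power Envelope

Throughout this section $p\ge2$, and
$$x=\log(1/\alpha),\qquad \epsilon_\alpha=\frac{\log x}{2\sqrt{\pi jx}}.$$
A matrix is called stable if all its eigenvalues have negative real part.

### 4.1 The trace test

**Theorem 4.1.** *As $\alpha\to0$,*
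$$\operatorname{gap}_\alpha(\phi_\alpha^{\rm tr})=(d_p-1+o(1))\,\epsilon_\alpha .$$
*The same formula holds if the supremum is taken over stable $C$ only.*

At the worst alternatives, the point-optimal test rejects when $L(C)$ exceeds about $x-\frac12\log x$. The trace test requires an additional $\frac12(d_p-1)\log x$. The main step of the proof shows that, uniformly over all matrices $C$, the $P_C$-probability that $L(C)$ falls in a unit interval near $x$ is at most $(1+o(1))/\sqrt{\pi jx}$.

*Remark 4.1.* The leading term depends on $f$ only through $j$. Non-Gaussianity therefore reduces it only if the Fisher information exceeds the Gaussian value in every direction.

### 4.2 A lower bound for all invariant tests

Define
$$d(m)=p^2+\tfrac32pm-2m^2,\qquad d_p^*=\max_{m\in\{0,\dots,p\}}d(m).$$

**Theorem 4.2.** *For any tests $\phi_\alpha$ of level $\alpha$,*
$$\liminf_{\alpha\to0}\ \operatorname{gap}_\alpha(\phi_\alpha)/\epsilon_\alpha\ \ge\ d_p^*-1 .$$
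*If the supremum is taken over stable $C$ only, the bound holds with $p^2-1$ in place of $d_p^*-1$.*

A test must divide its level among alternatives that the data can tell apart. Explosive roots increase the number of such alternatives. They also increase the spread of $L(C)$, which makes power less sensitive to the critical value. The least favourable alternatives balance these effects: they have $m$ explosive roots whose contribution to $L(C)$ is slightly below $\sqrt x$.

### 4.3 An asymptotically most stringent test

The trace test spends its level on much larger explosive components than these. We correct this by lowering the critical value on the event
$$\mathcal G=\big\{\operatorname{tr}M\le x^{1/2}\log^3x,\quad \operatorname{tr}(\widehat CM^{4/3}\widehat C')\le x^{2/3}\log^6x\big\}.$$
Let
$$t^\circ=x+(d_p/2-1)\log x+\sqrt{\log x},\qquad t^*=x+(d_p^*/2-1)\log x+\sqrt{\log x}.$$
The test $\phi_\alpha^*$ rejects if $L^*>t^\circ$, or if $L^*>t^*$ and $\mathcal G$ occurs. It is computed from the same quantities as the trace statistic, and is therefore invariant.

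**Theorem 4.3.** *For all sufficiently small $\alpha$, the test $\phi_\alpha^*$ has level $\alpha$. As $\alpha\to0$,*
$$\operatorname{gap}_\alpha(\phi_\alpha^*)=(d_p^*-1+o(1))\,\epsilon_\alpha .$$

The proof treats two kinds of alternatives. If $L(C)$ has a large variance, the higher critical value costs little power. Otherwise an interpolation inequality shows that $\mathcal G$ holds when it is needed, except with negligible probability.

**Corollary 4.1.** *For every $p\ge2$ and $J$,*
$$\lim_{\alpha\to0}\frac{\inf\{\operatorname{gap}_\alpha(\phi):E_0\phi\le\alpha\}}{\operatorname{gap}_\alpha(\phi_\alpha^{\rm tr})}=\frac{d_p^*-1}{d_p-1}\in\Big[\frac45,\frac78\Big].$$

The limit follows from Theorems 4.1–4.3. Its range follows by direct evaluation for $p=2,3$, and from $\frac{41}{32}p^2-\frac12\le d_p^*\le\frac{41}{32}p^2$ for $p\ge4$.

## 5 Numerical Illustration

The table lists the constants. It also gives the usual 10% and 1% critical values $q_{10}$ and $q_1$ of the Gaussian trace statistic without deterministic terms (MacKinnon, Haug and Michelis, 1999). Fitting a tail proportional to $q^{d/2-1}e^{-q/2}$ through these two points gives
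$$\hat d=2+\frac{q_1-q_{10}-2\log10}{\log(q_1/q_{10})}.$$

| $p$ | $q_{10}$ | $q_1$ | $\hat d$ | $p^2$ | $d_p$ | $d_p^*$ | $(d_p^*-1)/(d_p-1)$ |
|---|---|---|---|---|---|---|---|
| 2 | 10.47 | 16.36 | 4.9 | 4 | 6 | 5 | 0.800 |
| 3 | 21.78 | 29.51 | 12.3 | 9 | 13 | 11.5 | 0.875 |
| 4 | 37.03 | 46.57 | 23.5 | 16 | 24 | 20 | 0.826 |
| 5 | 56.28 | 67.64 | 38.7 | 25 | 37 | 32 | 0.861 |
| 6 | 79.53 | 92.71 | 57.9 | 36 | 54 | 46 | 0.849 |

For $p\ge3$ the fitted values are much closer to $d_p$ than to $p^2$. This comparison is only illustrative. The expansions of Section 4 involve $\log\log(1/\alpha)$ and should not be used as numerical approximations at conventional levels.

## 6 Discussions on Extensions

When the trend $\boldsymbol\tau$ is unknown, invariance reduces the data to the bridges $B$ of $W$ and $B_\ell$ of $W+\Gamma V$. Let $\pi_\alpha^\tau(C)$ be the power envelope of tests based on these bridges. The semiparametric SL statistic of Zhou (2023, Section 4.2) is
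$$\Lambda^{SL}=\max_C\Big\{2\int(CB)'dB_\ell-\int(CB)'JCB\Big\}.$$
Let $\phi_\alpha^{SL}$ be the level-$\alpha$ test that rejects for large values of $\Lambda^{SL}$.

**Proposition 6.1.** *For every $p\ge1$ and $J$, $\ \sup_C\{\pi^\tau_\alpha(C)-E_C\phi_\alpha^{SL}\}\to1$ as $\alpha\to0$.*

At small levels, the two recommended tests therefore behave in opposite ways. The SL test removes the trend using the last observation. Under strong mean reversion, that one observation changes the statistic by a random factor.

We have not determined the smallest maximal shortcoming in the trend case, under a positive null rank, or against alternatives of a prescribed rank. We also leave open the power of $\log t$ in Theorem 3.1, and we make no claim for levels that shrink with $T$.

## Appendix: Proofs

### A.1 Preliminaries

Constants $c,K>0$ may change from line to line. They depend only on $p$, $J$ and, once it is introduced, the fixed set $\Theta$. We write $A\lesssim B$ if $A\le(\log t)^KB$ for large $t$, where $t$ stands for whichever of $s,t,x$ tends to infinity. An event is *negligible* if its probability is $O(t^{-k})$ for every $k$, uniformly in the matrices under consideration. Lebesgue measure is denoted by $|\cdot|$.

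We use four facts. First, a polynomial $F$ of degree at most two in a Gaussian process satisfies
$$P(|F|>v\|F\|_2)\le Ke^{-cv}\tag{2}$$
(Janson, 1997, Theorem 6.7). So $|F|\le\|F\|_2\log^2t$ outside a negligible event. For a nonnegative quadratic form, $\|F\|_2\le\sqrt3\,EF$.

Second, (1) gives
$$|\{C:L(C)\ge L^*-v\}|\asymp v^{p^2/2}(\det M)^{-p/2}.\tag{3}$$

Third, for every event $H$, and likewise for randomized tests,
$$P_C(H,\ L(C)\le t)\le e^tP_0(H).\tag{4}$$

Fourth, let $\Omega_t$ be the event that all eigenvalues of $M$ lie in $[c_0/t,\,t/c_0]$. For a small enough $c_0$ and large $t$,
$$P_0(\Omega_t^c)\le e^{-3t}.\tag{5}$$
The largest eigenvalue is controlled by (2). For a unit vector $v$, the formula $E_0\exp(-\gamma^2v'Mv/2)=(\cosh\gamma)^{-1/2}$ gives $P_0(v'Mv\le w)\le\sqrt2e^{-1/(8w)}$. A union bound over a $t^{-3}$-net of the sphere then controls the smallest eigenvalue.

### A.2 The law of $L(C)$ under the alternative

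Under $P_C$ we have $dW=CW\,du+dZ$ and $dV=\Gamma C\widetilde W\,du+dZ^\circ$, with independent standard Brownian motions $Z$ and $Z^\circ$. Hence
$$L(C)=U_1+U_2+\tfrac12Q(C),\qquad U_1=\int(CW)'dZ,\quad U_2=\int(\Gamma C\widetilde W)'dZ^\circ .\tag{6}$$

Let $\mathcal Vg(u)=\int_0^ug$, let $\mathcal Pg=g-\int g$, and let $\mathcal Hg(u)=\int_0^uCe^{C(u-v)}g(v)\,dv$. On $L^2([0,1];\mathbb R^{2p})$ define
$$\mathcal A(g_1,g_2)=(C\mathcal Vg_1,\ \mathcal P\Gamma C\mathcal Vg_1),\qquad \mathcal B(g_1,g_2)=(\mathcal Hg_1,\ \mathcal P\Gamma\mathcal Hg_1).$$
Both operators are Hilbert–Schmidt, and $(I-\mathcal A)^{-1}=I+\mathcal B$. The increments of $(W,V)$ have covariance operator $I$ under $P_0$ and
$$R=(I+\mathcal B)(I+\mathcal B)^*$$
under $P_C$.

Let $\lambda_k$ be the nonzero eigenvalues of $(R-I)/2$, ordered by decreasing absolute value and padded with zeros if necessary. Put $\rho_k=1+2\lambda_k$ and $\kappa_k=\lambda_k-\frac12\log\rho_k$. Since $L(C)$ is a log-likelihood ratio of centred Gaussian laws, diagonalizing $R$ gives
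$$L(C)=\sum_k\{\lambda_k(\xi_k^2-1)+\kappa_k\},$$
where the $\xi_k$ are i.i.d. standard normal under $P_C$. The mean and variance of $L(C)$ are
$$\kappa(C)=\sum\kappa_k=\tfrac12\|\mathcal B\|_{HS}^2,\qquad \sigma(C)^2=2\sum\lambda_k^2=\tfrac12\|R-I\|_{HS}^2 .$$

**Lemma A.1.**

(i) *At least $c\|C\|-1$ of the $\lambda_k$ are at most $-3/8$. The corresponding $\kappa_k$ sum to at most $K\|C\|$. Every $\rho_k$ is at least $(1+K\|C\|)^{-2}$.*

(ii) *Let $\psi:(-\frac12,\infty)\to[0,y]$ be nonincreasing to the left of $0$, nondecreasing to the right, and $O(\lambda^2)$ at $0$. There is a number $\beta\ge0$, depending on $C$, $J$ and $\psi$, such that*
$$\Big|\sum_k\psi(\lambda_k(\theta C))-\theta\beta\Big|\le8py\qquad\text{for all }\theta>0 .$$

*Proof.* (i) The singular values of the scalar operator $\mathcal V$ are $1/(\pi(k-\frac12))$. So the $k$th singular value of $\mathcal A$ lies between $c\|C\|/k$ and $K\|C\|/k$. The $k$th max–min singular value of $I-\mathcal A$ differs from it by at most one, and the values exceeding one are the numbers $\rho^{-1/2}>1$. Now $\lambda\le-3/8$ means $\rho^{-1/2}\ge2$, and in that case $\kappa\le\log\rho^{-1/2}$. The claims follow, since $\sum_{k\le K\|C\|}\log(1+K\|C\|/k)=O(\|C\|)$.

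(ii) The operator $\mathcal A$ for $\theta C$ is unitarily equivalent to the operator defined with $C$ on $[0,\theta]$. The operator on $[0,\theta+\theta']$ differs from the direct sum over the two subintervals by rank at most $2p$. The corresponding operators $R^{-1}$ differ by rank at most $4p$. Their eigenvalue counts on any half-line bounded away from $1$ therefore differ by at most $4p$.

Let $\Phi(\theta)$ denote the sum in the statement. Integrating over the level sets of $\psi$ gives $|\Phi(\theta+\theta')-\Phi(\theta)-\Phi(\theta')|\le8py$. As in Hyers (1941), $\lim_n2^{-n}\Phi(2^n\theta)$ exists, is additive, and lies within $8py$ of $\Phi(\theta)$. A nonnegative additive function is linear. ∎

Write $g_C(s)=P_C(s\le L(C)\le s+1)$.

**Lemma A.2.** *As $s\to\infty$:*

(a) $\sup_Cg_C(s)\le(1+o(1))/\sqrt{\pi js}$.

(b) *$g_C(s)=o(s^{-1/2})$ along any sequence with $\sigma(C)^2/s\to\infty$.*

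(c) *$\int_1^2g_{\theta C}(s)\,d\theta\lesssim1/s$, uniformly in $C$.*

*Proof.* **Step 1: two general bounds.** Put
$$\nu^2=\sum_{k\ge3}\lambda_k^2,\qquad z=\sum_{k\ge3}\kappa_k-\tfrac12\log(\rho_1\rho_2).$$
For $\lambda_k>-3/8$ we have $\kappa_k\le K\min(|\lambda_k|,\lambda_k^2)$. With Lemma A.1(i), this gives
$$\|C\|\le K(1+\nu^2),\qquad z\le K(1+\nu^2).\tag{7}$$

The characteristic function of $L(C)$ has modulus $\prod_k(1+4\lambda_k^2v^2)^{-1/4}$. Grouping the indices modulo three bounds it by $(1+\frac23\sigma^2v^2)^{-1/4}(1+\nu^2v^2)^{-1/2}$. Fourier inversion yields
$$g_C(s)\le K(\sigma\nu)^{-1/2}\le K/\nu,\tag{8}$$
a bound of the type in Götze et al. (2019). The same majorant, the central limit theorem and dominated convergence give a *local limit theorem*: if $\max_k|\lambda_k|=o(\sigma)$ in a sum of this form, its standardized density converges uniformly to the standard normal density.

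Next, $L(C)=\lambda_1\xi_1^2+\lambda_2\xi_2^2+z+N$, where $N$ is independent of $\xi_1,\xi_2$ and $\|N\|_2=\sqrt2\nu$. For every $\lambda\neq0$, the density of $\lambda\xi^2$ at $v$ is at most $1/|v|$. It follows that
$$P(\lambda_1\xi_1^2+\lambda_2\xi_2^2\in[v,v+1])\le K/(1+|v|).$$
If $|s-z|$ exceeds a large multiple of $\nu\log s$, use this bound and apply (2) to $N$. Otherwise use (8). In both cases,
$$g_C(s)\le\frac{K\log s}{1+\nu+|s-z|}+\frac1s .\tag{9}$$

**Step 2: proof of (c).** All spectral quantities now refer to $\theta C$. If $\nu\ge s$, then $g_{\theta C}(s)\le K/s$ by (8). The same holds if $|\lambda_1|\ge s^2$, because $\lambda_1\xi_1^2$ gives mass at most $K|\lambda_1|^{-1/2}$ to a unit interval.

In the remaining case, (7) and Lemma A.1(i) give $|\log\rho_k|\le K\log s$ for all $k$, and $\kappa_k\le K(\nu+\log s)$ for $k\ge3$. Let $y$ be the smallest power of two above the latter bound. By Lemma A.1(ii),
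$$z=\sum_k\min(\kappa_k,y)+O(y)=\theta\beta_y+O(y),$$
where, for each $y$, the number $\beta_y$ does not depend on $\theta$. Thus (9) gives
$$g_{\theta C}(s)\le\frac{K\log^2s}{1+|s-\theta\beta_y|}+\frac1s .$$
There are $O(\log s)$ possible values of $y$. For every $\beta\ge0$ we have $\int_1^2(1+|s-\theta\beta|)^{-1}d\theta\le K(\log s)/s$. This proves (c).

**Step 3: proof of (b).** Consider a sequence with $g_C(s)\ge c/\sqrt s$. By (9), $z\sim s$. By (7), $\nu^2\ge cs$. Then (8) gives $\sigma^2=O(s)$, which proves (b). We also obtain $\|C\|=O(s)$, $\|R\|=O(\sqrt s)$ and $\kappa(C)\sim s$.

**Step 4: proof of (a).** It suffices to treat a sequence as in Step 3. Let
$$L_0=\sum_{|\lambda_k|\le s^{2/5}}\lambda_k(\xi_k^2-1).$$
We will show that
$$\operatorname{Var}L_0\ge(1-o(1))js/2 .\tag{10}$$
The local limit theorem then bounds the density of $L_0$ by $(1+o(1))/\sqrt{\pi js}$. Adding the independent variable $L(C)-L_0$ preserves this bound, and (a) follows.

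We first rescale $C$ slightly. For $\theta\le1$, the operator $\mathcal H$ for $\theta C$ is equivalent to a compression of the one for $C$. Hence, uniformly in $\theta\le1$, we have $\|\mathcal B\|=O(s^{1/4})$, and all $|\lambda_k|$ and $\kappa_k$ are $O(\sqrt s)$. Apply Lemma A.1(ii) to truncations of $\lambda-\frac12\log(1+2\lambda)$ and $\lambda^2$, and to $1\{|\lambda|>s^{2/5}\}$. This gives
$$\kappa(\theta C)=\theta\kappa(C)+O(\sqrt s),\qquad \sigma(\theta C)^2=O(s),$$
and shows that replacing $C$ by $\theta C$ multiplies $\operatorname{Var}L_0$ by $\theta$, up to $O(s^{4/5})$.

By the mean value theorem, $\frac d{d\theta}\kappa(\theta C)\sim s$ at some $\theta\in[1-s^{-1/4},1]$. In proving (10) we may replace $C$ by this $\theta C$. So assume that the derivative at $\theta=1$ is asymptotic to $s$.

We have $L(\theta C)-L(C)=(\theta-1)(U_1+U_2)-\frac12(\theta-1)^2Q(C)$. Differentiate
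$$\kappa(\theta C)=E_C\big[L(\theta C)e^{L(\theta C)-L(C)}\big]$$
at $\theta=1$, which (2) justifies. The result is $\operatorname{Cov}(L(C),U_1+U_2)\sim s$.

Let $v_i=\operatorname{Var}U_i$, so that $v_1+v_2=2\kappa(C)\sim2s$. Since $E_C[U_2\mid Z]=0$, the $U_i$ are uncorrelated and
$$\operatorname{Cov}(L(C),U_2)=v_2,\qquad \operatorname{Cov}(L(C),U_1)=v_1-s+o(s).$$
These formulas also hold for $L_0$, up to $o(s)$. Indeed, $|\operatorname{Cov}(\xi_k^2,U_i)|\le2\|\mathcal B\|=O(s^{1/4})$, and the omitted $|\lambda_k|$ sum to $O(s^{3/5})$.

Because $I-\mathcal P$ has rank $p$, we have $v_2\ge(j-1)(v_1-p\|\mathcal H\|^2)$. Thus $v_1\le2s/j+o(s)$. With $U=(1-j/2)U_1+U_2$,
$$\operatorname{Var}L_0\ge2\operatorname{Cov}(L_0,U)-\operatorname{Var}U=js-\tfrac14j^2v_1+o(s)\ge\tfrac12js+o(s).$$
This is (10). ∎

### A.3 Upper bounds under the null

We integrate likelihood ratios over the parameter, a device used for tails of maxima by Siegmund and Yakir (2000). The conditioning of the information matrix also enters the general self-normalized bounds of Whitehouse, Wu and Ramdas (2023).

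**Lemma A.3.** *Let $0<w_1\le\dots\le w_p$ and $b_1\ge\dots\ge b_p\ge1$. Let $H$ be the event that, for each $i$, the $i$th smallest eigenvalue of $M$ lies in $[w_i,2w_i]$ and the $i$th largest singular value of $\widehat CM^{1/2}$ is at most $\sqrt{b_i}$. Uniformly in these numbers,*
$$P_0(t\le L^*\le t+1,\ H)\lesssim\frac{e^{-t}}t\prod_{i=1}^pb_i^{\,p-i+1/2}\,w_i^{\,i-(p+1)/2}.$$

*Proof.* The measure $(\det M)^{-(p+1)/2}dM$ on positive definite matrices is invariant under congruence. So all sets $\{M:M_0/2\preceq M\preceq2M_0\}$ have the same measure.

In eigenvalue coordinates, $dM$ has the Vandermonde determinant as its Jacobian. The matrices with eigenvalues in $[w_i/2,4w_i]$ therefore have invariant measure at most $K\prod_iw_i^{i-(p+1)/2}$. By a maximal packing argument, the matrices $M$ allowed by $H$ are covered by at most $K\prod_iw_i^{i-(p+1)/2}$ cells of the form $\{M_0/4\preceq M\preceq4M_0\}$.

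Fix a cell. On $H$, with $M$ in this cell, (1) shows that every $C$ with $L(C)\ge L^*-1$ belongs to
$$\mathcal E=\{C:\text{the $i$th singular value of }CM_0^{1/2}\text{ is at most }K\sqrt{b_i}\text{ for all }i\}.$$
The Jacobian of the singular value decomposition is a constant times the Vandermonde determinant of the squared singular values. Hence
$$|\mathcal E|\le K(\det M_0)^{-p/2}\prod_ib_i^{p-i+1/2}.$$

By (3) and Fubini's theorem, the cell contributes at most
$$K(\det M_0)^{p/2}\int_{\mathcal E}P_0(|L(C)-t|\le1)\,dC\le Ke^{-t}(\det M_0)^{p/2}\int_{\mathcal E}\{g_C(t-1)+g_C(t)\}\,dC .$$
Since $\mathcal E\subset\theta\mathcal E$ for $\theta\ge1$, Lemma A.2(c) gives
$$\int_{\mathcal E}g_C(s)\,dC\le2^{p^2}\int_{\mathcal E}\int_1^2g_{\theta C}(s)\,d\theta\,dC\lesssim|\mathcal E|/s .$$
Summing over the cells completes the proof. ∎

*Proof of the upper bound in Theorem 3.1.* By (1) we may take every $b_i=2(t+1)$. On $\Omega_t$ there are $O(\log^pt)$ dyadic choices of $(w_i)$. For each of them,
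$$\prod_iw_i^{i-(p+1)/2}\le Kt^{\sum_i|i-(p+1)/2|}=Kt^{\lfloor p^2/4\rfloor}.$$
With (5), this gives $P_0(t\le L^*\le t+1)\lesssim t^{d_p/2-1}e^{-t}$. Now sum over $t,t+1,\dots$ ∎

### A.4 Alternatives with stable and explosive roots

Let $r+m=p$. Fix an $r\times r$ diagonal matrix $D_0$ with negative entries, and put $A_0=\operatorname{diag}(1,\dots,m)$. Let $(D,A,G_1,G_2)$ range over a sufficiently small closed ball $\Theta$ centred at $(D_0,A_0,0,0)$. For $t/\log^3t\le n\le t$ and $a\asymp\log t$, consider
$$C=G\begin{pmatrix}nD&0\\0&aI+A\end{pmatrix}G^{-1},\qquad G=\begin{pmatrix}I_r&G_1\\G_2&I_m\end{pmatrix}.\tag{11}$$

Let $Y$ and $Z_e$ be the last $m$ coordinates of $G^{-1}W$ and $G^{-1}Z$. Define
$$\zeta=\int e^{-(aI+A)u}\,dZ_e(u),$$
and let $\delta(\zeta)$ be the smallest singular value of $(\zeta,A\zeta,\dots,A^{m-1}\zeta)$.

The eigenvalues of $a\operatorname{Var}\zeta$ are bounded above and away from zero. Since $A$ has distinct eigenvalues, $\delta$ is positive almost everywhere. Homogeneity and compactness give
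$$P_C(\delta(\zeta)\ge1/a)\to1\quad\text{uniformly on }\Theta.\tag{12}$$
When $m=0$, all conditions on $\zeta$ are omitted.

**Lemma A.4.** *For large $t$:*

(i) *The map (11) is injective on $\Theta$, and its Jacobian has order $n^{p^2-m^2}$.*

(ii) *Outside a $P_C$-negligible event, for all unit vectors $v$,*
$$ce^aa^{-m}\delta(\zeta)-\log^2t\le\|v'Y\|_{L^2}\le Ke^a|\zeta|+\log^2t .$$
*If in addition $\Omega_t$ occurs and $\delta(\zeta)\gtrsim1$, then $\det M\gtrsim e^{2am}t^{-r}$.*

*Proof.* (i) The stable and unstable invariant subspaces of $C$ determine $G$, and then $D$ and $A$. This proves injectivity.

Put $X=G^{-1}dG$. The off-diagonal blocks of $G^{-1}(dC)G$ are
$$X_{12}(aI+A)-nDX_{12}\qquad\text{and}\qquad nX_{21}D-(aI+A)X_{21}.$$
The map $(dG_1,dG_2)\mapsto(X_{12},X_{21})$ is close to the identity, so these blocks contribute a factor of order $n^{2rm}$. The diagonal blocks are $n\,dD$ and $dA$, plus terms in $dG$. They contribute $n^{r^2}$.

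(ii) We have
$$Y(u)=e^{(aI+A)u}\zeta-\int_u^1e^{(aI+A)(u-w)}dZ_e(w).$$
By (2), the last term has $L^2$ norm at most $\log^2t$ outside a negligible event. This gives the upper bound.

For the lower bound, let $\varphi(u)=v'e^{Au}\zeta$, and let $\eta$ be the norm of $(\varphi(1),\dots,\varphi^{(m-1)}(1))$. Then $\eta\ge c\delta(\zeta)$. The function $\varphi$ solves a linear differential equation of order $m$ with bounded coefficients, so $|\varphi^{(m)}|\le K\eta$ on $[0,1]$.

On $[1-1/a,1]$, the Taylor polynomial of $\varphi$ of degree $m-1$ has $L^2$ norm at least $c\eta a^{1/2-m}$. The remainder has norm at most $K\eta a^{-1/2-m}$. Since $e^{au}\ge e^{a-1}$ on this interval, the lower bound follows.

Finally, $\int YY'$ is a diagonal block of $G^{-1}M(G^{-1})'$. On $\Omega_t$, its Schur complement has eigenvalues at least $c/t$. Multiplying the two determinants proves the last claim. ∎

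*Proof of the lower bound in Theorem 3.1.* In (11) take
$$m=\lceil p/2\rceil,\qquad D_0=-I,\qquad n=t/\log^3t,\qquad e^{2a}=t(\log t)^{2m+3}.$$
Call the resulting set of matrices $\mathcal S$. Then $|\mathcal S|\gtrsim t^{p^2-m^2}$.

For $C\in\mathcal S$ we have $E_CQ(C)\lesssim t$, and the stable component of $CW$ has expected squared $L^2$ norm $O(n)$. By (2) and (6), outside a negligible event,
$$c\|Y\|_{L^2}^2-o(t)\le L(C)\le Ka^2\|Y\|_{L^2}^2+o(t).\tag{13}$$

Write $\zeta=\varrho(\operatorname{Var}\zeta)^{1/2}\omega$, where $\varrho$ has the $\chi_m$ law and $\omega$ is an independent uniform unit vector. Condition on $\omega$ and on the component of $(Z,Z^\circ)$ independent of $\zeta$. Then $L(C)=F(\varrho)$ for a polynomial $F$ of degree at most two. With probability at least $1/2$, the conditioning variables have three properties:

1. $\delta((\operatorname{Var}\zeta)^{1/2}\omega)\ge1/a$. This follows as in (12).
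2. The coefficients of $F$ are $\lesssim t$ in absolute value. This follows from $\|L(C)\|_2\lesssim t$, Markov's inequality and the equivalence of norms on quadratic polynomials.
3. The exceptional events of (13) and Lemma A.4(ii) have conditional probability at most $t^{-2}$.

Put $\varrho_0=(\log t)^{-m-3}$. By (13) and Lemma A.4(ii), $F<t$ somewhere in $[\varrho_0/2,\varrho_0]$, and $F>2t$ somewhere in $[1,2]$. Hence $F\in[t,t+1]$ on a subinterval of $[\varrho_0/2,2]$ of length $\gtrsim1/t$. On that subinterval, the density of $\varrho$ and the number $\delta(\zeta)$ are both $\gtrsim1$.

On $\{L(C)\le t+1\}$, the events $\Omega_t^c$ and $\{L^*>t+\log^2t\}$ are $P_C$-negligible. This follows from (4), (5) and the upper bound already proved. So, for a nonrandom $\Delta\gtrsim t^{m-r}$, the event
$$H_C=\{t\le L(C)\le t+1,\ \ L^*\le t+\log^2t,\ \ \det M\ge\Delta\}$$
has $P_C(H_C)\gtrsim1/t$, and hence $P_0(H_C)\gtrsim e^{-t}/t$.

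By (3), $\int_{\mathcal S}P_0(H_C)\,dC\lesssim\Delta^{-p/2}P_0(L^*\ge t)$. Therefore
$$P_0(L^*\ge t)\gtrsim t^{\,p^2-m^2+p(m-r)/2-1}e^{-t}=t^{\,p^2/2+mr-1}e^{-t}.$$
Since $mr=\lfloor p^2/4\rfloor$, applying this at $t+1$ proves the lower bound. Inverting the two bounds gives the expansion of $t_\alpha$. ∎

### A.5 Proofs of Theorems 4.1 and 4.2

**Step 1: the envelope.** Put $t_0=x-\frac12\log x$. For a large constant $K$, uniformly in $C$,
$$P_C(L(C)>t_0+K)\le\pi_\alpha(C)\le P_C(L(C)>t_0)+x^{-1/2}.\tag{14}$$
The right inequality follows from (4). For the left one, Lemma A.2(a) gives
$$P_0(L(C)>t_0+K)\le\sum_{i\ge0}e^{-t_0-K-i}g_C(t_0+K+i)\le\alpha .$$

Since $L^*\ge L(C)$, we obtain
$$\pi_\alpha(C)-E_C\phi^{\rm tr}_\alpha\le P_C(t_0<L(C)\le t_\alpha)+x^{-1/2}\le(d_p-1+o(1))\epsilon_\alpha .$$
This is the upper bound in Theorem 4.1.

**Step 2: least favourable alternatives.** Fix $m<p$ and a small $\varepsilon>0$. In (11) take
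$$t=n=x,\qquad e^{2a}=\sqrt x/\log^3x,\qquad D_0=-\operatorname{diag}(\gamma,\varepsilon,\dots,\varepsilon),$$
where $j_1\gamma+\varepsilon(j_2+\dots+j_r)=4$. Put
$$h(u)=G\operatorname{diag}(De^{Du},0)G^{-1},\qquad q=\tfrac12\int_0^\infty\|J^{1/2}h(u)\|_F^2\,du .$$

The function $q$ is continuous on $\Theta$, homogeneous of degree one in $D$, and equal to one at the centre of $\Theta$. Let $\mathcal S$ be the set of matrices (11) with $|q-1|\le1/(\sqrt x\log x)$. By Lemma A.4(i),
$$|\mathcal S|\gtrsim x^{p^2-m^2-1/2}.$$

The kernel of $\mathcal H$ is $Ce^{Cu}=xh(xu)+h_e(u)$, where $\|h_e(u)\|\le Kae^{au}$. Accordingly $\mathcal B=\mathcal B_s+\mathcal B_e$, with $\|\mathcal B_s\|=O(1)$ and $\|\mathcal B_e\|_{HS}^2=o(\sqrt x)$. Thus $\|R\|=o(\sqrt x)$. Also,
$$\kappa(C)=\tfrac12\int(1-u)\|J^{1/2}Ce^{Cu}\|_F^2\,du+O(\|\mathcal H\|^2)=xq+o(\sqrt x)=x+o(\sqrt x),$$
because the cross term between the two kernels is $O(ae^a)$.

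To find the variance, compare $C$ with $C_0=-(4x/j)e_1e_1'$. Under $P_{C_0}$, Itô's formula for $W_1^2$ gives $Q(C_0)=2x-jU_1+O(1)$ in $L^2$. Hence
$$L(C_0)=x+(1-j/2)U_1+U_2+O(1).$$
Here $\operatorname{Var}U_1\sim2x/j$ and $\operatorname{Var}U_2\sim2x(j-1)/j$, so $\sigma(C_0)^2\sim jx/2$.

Let $\mathcal B_0$ be the operator for $C_0$, and take $\Theta$ small enough, depending on $\varepsilon$. The $L^1$ and $L^2$ norms of the kernels give
$$\|\mathcal B_s\|+\|\mathcal B_0\|\le K_1,\qquad \|\mathcal B_s-\mathcal B_0\|_{HS}\le K_1\sqrt{\varepsilon x},$$
with $K_1$ independent of $\varepsilon$. Since $R-I=\mathcal B+\mathcal B^*+\mathcal B\mathcal B^*$, it follows that $\sigma(C)^2/x=j/2+O(\sqrt\varepsilon)+o(1)$.

By the local limit theorem, uniformly on $\mathcal S$, the density of $L(C)$ at points $x+O(\log x)$ is
$$\frac{1+O(\sqrt\varepsilon)+o(1)}{\sqrt{\pi jx}}.\tag{15}$$

**Step 3: dividing the level.** Let $\langle\cdot\rangle$ denote the Lebesgue average over $C\in\mathcal S$. Suppose that $E_0\psi\le\alpha'$ for a test $\psi$, and that both $\log(1/\alpha')$ and $k$ are $x+O(\log x)$. We claim that
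$$\big\langle E_C[\psi;\,L(C)\le k]\big\rangle\le(\log x)^K\alpha'e^kx^{-(d(m)-1)/2}+o(\epsilon_\alpha).\tag{16}$$

By (4), we may discard $\Omega_x^c$, $\{L^*>k+\log^2x\}$ and $\{L(C)\le\log(1/\alpha')-\log x\}$ at total cost $O(1/x)$. What remains confines $L(C)$ to an interval of length $O(\log x)$.

Given $\zeta$, the variable $L(C)$ is a Gaussian polynomial whose quadratic part is a compression of the original one to codimension $m$. By Lemma A.1(i) and interlacing, at least $cx$ of its eigenvalues are at most $-3/8$. Linear terms do not increase the modulus of the characteristic function, so the conditional density is at most $K/\sqrt x$. By (12), discarding $\{\delta(\zeta)<1/a\}$ therefore costs $o(\epsilon_\alpha)$.

By Lemma A.4(ii), we may now assume that $\det M\ge\Delta$ for a nonrandom $\Delta\gtrsim x^{m/2-r}$. When also $L^*\le k+\log^2x$, (3) gives
$$\int_{\mathbb R^{p\times p}}e^{L(C)}1\{L(C)\le k\}\,dC\lesssim e^k\Delta^{-p/2}.$$
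By Fubini's theorem, the remaining part of the average is $\lesssim\alpha'e^k/(|\mathcal S|\Delta^{p/2})$. Finally,
$$|\mathcal S|\Delta^{p/2}\gtrsim x^{\,p^2-m^2-1/2+pm/4-pr/2}=x^{(d(m)-1)/2},$$
which proves (16).

**Step 4: proof of Theorem 4.2.** Let $m$ maximize $d(m)$. Then $m<p$, because $d(p)<d(0)$. Apply (16) with $\psi=\phi_\alpha$, $\alpha'=\alpha$ and
$$k=x+(d(m)/2-1)\log x-\sqrt{\log x}.$$
Its right side is $o(\epsilon_\alpha)$. By (14) and (15),
$$\begin{aligned}\langle\pi_\alpha(C)-E_C\phi_\alpha\rangle&\ge\langle P_C(t_0+K<L(C)\le k)\rangle-o(\epsilon_\alpha)\\&=\{d(m)-1+O(\sqrt\varepsilon)+o(1)\}\,\epsilon_\alpha .\end{aligned}$$
Let $\alpha\to0$ and then $\varepsilon\to0$. For the statement about stable matrices, take $m=0$.

**Step 5: the lower bound in Theorem 4.1.** Take $m=0$, so that every $C\in\mathcal S$ is stable and $E_C\operatorname{tr}M=O(1/x)$. Let $\psi$ be the indicator of
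$$\{L^*>t_\alpha\}\cap\Omega_x\cap\{\operatorname{tr}M\le x^{-1}\log^3x\}.$$
On this event the condition number of $M$ is $\lesssim1$. Lemma A.3 therefore allows $\alpha'=(\log x)^Kx^{p^2/2-1}e^{-t_\alpha}$.

With $k=t_\alpha-\sqrt{\log x}$, the right side of (16) is $o(\epsilon_\alpha)$. On $\{L(C)\le k\}$, the tests $\psi$ and $\phi_\alpha^{\rm tr}$ agree outside a $P_C$-negligible event. The calculation of Step 4 now gives the constant $d_p-1$. ∎

### A.6 Proof of Theorem 4.3

**Level.** By Theorem 3.1 and (5), the events $\{L^*>t^\circ\}$ and $\Omega_x^c$ have null probability $o(\alpha)$.

On $\Omega_x\cap\mathcal G$, suppose that the eigenvalues of $M$ lie in dyadic intervals $[w_i,2w_i]$. Restrict $\widehat CM^{1/2}=\widehat CM^{2/3}M^{-1/6}$ to the span of the eigenvectors with index at least $i$. The min–max principle shows that Lemma A.3 applies with
$$b_i=x^{2/3}w_i^{-1/3}\log^6x .$$

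The logarithm of the product in that lemma is affine in $(\log w_i)$. Over the range $c/x\le w_1\le\dots\le w_p\le\sqrt x\log^3x$, it is therefore largest at a vertex. There the first $r$ values are at the lower end and the other $m=p-r$ are at the upper end. Up to logarithms, $b_i=x$ for $i\le r$ and $b_i=\sqrt x$ for $i>r$, so the product is
$$\lesssim x^{(p^2-m^2)/2+m^2/4+3mr/4}=x^{d(m)/2}.$$
Summing over the dyadic intervals and over $t$ gives
$$P_0(t^*<L^*\le t^\circ,\ \Omega_x\cap\mathcal G)\lesssim x^{d_p^*/2-1}e^{-t^*}.$$
The factor $e^{-\sqrt{\log x}}$ in $e^{-t^*}$ absorbs every power of $\log x$, so this probability is $o(\alpha)$.

**Power.** If $\sigma(C)^2>x\log x$, then (14) and Lemma A.2(b) give, uniformly,
$$\pi_\alpha(C)-E_C\phi^*_\alpha\le P_C(t_0<L(C)\le t^\circ)+x^{-1/2}=o(\epsilon_\alpha).$$

Now let $\sigma(C)^2\le x\log x$. We show that
$$\{t^*<L(C)\le L^*\le t^\circ\}\setminus\mathcal G\quad\text{is $P_C$-negligible.}\tag{17}$$
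Given (17), the power is at least $P_C(L(C)>t^*)-o(\epsilon_\alpha)$. Then (14) and Lemma A.2(a) bound the loss by $(d_p^*-1+o(1))\epsilon_\alpha$, and Theorem 4.2 gives equality for the supremum.

All bounds below hold on the first event in (17), outside negligible events. By (4) and (5) we may assume $\Omega_x$. Since $E_C\operatorname{tr}M\le p\|R\|/2$, (2) gives $\operatorname{tr}M\le\sqrt x\log^3x$. This is the first condition in $\mathcal G$.

For the second condition, let $F$ be a constant plus a centred quadratic form with symmetric Hilbert–Schmidt kernel $\mathcal K$. Then
$$E_CF-E_0F=\operatorname{tr}\{\mathcal K(R-I)\},\qquad \operatorname{Var}_CF=2\|R^{1/2}\mathcal KR^{1/2}\|_{HS}^2 .$$
Consequently,
$$\|F\|_{L^2(P_C)}\le|E_0F|+K(x\log x\cdot\operatorname{Var}_0F)^{1/2}.\tag{18}$$

For an integer $n\le x$, divide $[0,1]$ into $n$ equal intervals. Let $\overline W_i$ and $\Delta W_i$ be the average and the increment of $W$ on the $i$th interval. Put
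$$S=\int W\,dW',\qquad S_n=\sum_i\overline W_i\,\Delta W_i',\qquad F_n=n\sum_i|\Delta W_i|^2 .$$
Under $P_0$, $F_n$ has mean and variance $O(n)$. Each entry of $S-S_n$ is a sum of $n$ independent terms with $L^2$ norm $O(1/n)$, so it has mean $O(1)$ and variance $O(1/n)$. By (2) and (18), simultaneously for all $n\le x$,
$$F_n\le\sqrt{nx}\log^3x,\qquad \|S-S_n\|^2\le K(x/n)\log^5x .$$

Let $v$ be a unit eigenvector of $M$ with eigenvalue $w\in[c_0/x,\sqrt x\log^3x]$. The Cauchy–Schwarz inequality gives $|S_n'v|^2\le wF_n$. Choosing the integer $n\in[1,x]$ nearest to $x^{1/3}w^{-2/3}$ yields
$$|S'v|^2\le K(xw)^{2/3}\log^5x .$$

Next, $MC'=S-\int W\,dZ'$. Let $N$ be a column of the last integral. For each $\gamma\in\mathbb R^p$ we have $E_C\exp(\gamma'N-\frac12\gamma'M\gamma)\le1$. Integrate over a standard normal $\gamma$, as in de la Peña, Klass and Lai (2009). This gives
$$E_C\big[\det(I+M)^{-1/2}\exp\{\tfrac12N'(I+M)^{-1}N\}\big]\le1 .$$
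By Markov's inequality, $|v'N|^2\le2(1+w)\log^2x$. Hence
$$|CM^{2/3}v|^2=w^{-2/3}|CMv|^2\le Kx^{2/3}\log^5x .$$

Finally, $L^*-L(C)\le K\log x$, so (1) gives $|(\widehat C-C)M^{2/3}v|^2\le Kw^{1/3}\log x$. Summing over the eigenvectors gives $\operatorname{tr}(\widehat CM^{4/3}\widehat C')\le x^{2/3}\log^6x$ for large $x$. This proves (17). ∎

### A.7 Proof of Proposition 6.1

Take $C=-nI$ with $n\to\infty$. Under $P_C$, we have $nM\to I/2$ in probability and $\sqrt{2n}\,W(1)\Rightarrow\xi\sim N(0,I)$. Also, $\int W$ and $\int uW$ are $O_P(1/n)$. Substituting $B(u)=W(u)-uW(1)$ gives
$$\int B\,dB_\ell'\to-\tfrac12J\ \text{ in probability},\qquad n\int BB'\Rightarrow\tfrac12I+\tfrac16\xi\xi' .$$
Therefore
$$\Lambda^{SL}/n\Rightarrow X=\frac12\Big(\operatorname{tr}J-\frac{\xi'J\xi}{3+|\xi|^2}\Big),$$
and $X$ has a continuous distribution function.

By (6), $L(C)/n\to\gamma=\frac14\operatorname{tr}J$ in probability. The log-likelihood ratio of the bridges is $L^\tau=\log E_0[e^{L(C)}\mid B,B_\ell]$. Since $E_Ce^{L^\tau-L(C)}=1$, we have $L^\tau\le L(C)+O_P(1)$.

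Given the bridges, $L(C)$ is a quadratic polynomial in $W(1)$ with coefficients $O_P(n^3)$. Under $P_0$, $W(1)$ is standard normal and independent of the bridges. Integrating over a ball of radius $n^{-4}$ around the observed $W(1)$ gives $L^\tau\ge L(C)-O_P(\log n)$. Thus $L^\tau/n\to\gamma$ in probability.

Now set $n=\theta x/\gamma$ with $\theta>0$ fixed. For $\theta<1$, the analogue of (4) shows that $\pi^\tau_\alpha(C)\to0$. For $\theta>1$, the level-$\alpha$ test $1\{L^\tau>x\}$ shows that $\pi^\tau_\alpha(C)\to1$.

Pass to any subsequence along which the SL critical value divided by $x/\gamma$ converges to some $k\in[0,\infty]$. The limiting power of the SL test is $P(X>k/\theta)$. It is continuous in $\theta$, and it vanishes for $\theta<1$ because the envelope does. It therefore tends to zero as $\theta\downarrow1$, while the limiting envelope equals one. ∎

## References

Abadir, K. M. (1995). The limiting distribution of the $t$ ratio under a unit root. *Econometric Theory* 11, 775–793.

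Boswijk, H. P., Jansson, M. and Nielsen, M. Ø. (2015). Improved likelihood ratio tests for cointegration rank in the VAR model. *Journal of Econometrics* 184, 97–110.

Bykhovskaya, A. and Gorin, V. (2022). Cointegration in large VARs. *Annals of Statistics* 50, 1593–1617.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2009). Theory and applications of multivariate self-normalized processes. *Stochastic Processes and their Applications* 119, 4210–4227.

Doornik, J. A. (1998). Approximations to the asymptotic distributions of cointegration tests. *Journal of Economic Surveys* 12, 573–593.

Elliott, G., Rothenberg, T. J. and Stock, J. H. (1996). Efficient tests for an autoregressive unit root. *Econometrica* 64, 813–836.

Engle, R. F. and Granger, C. W. J. (1987). Co-integration and error correction: representation, estimation, and testing. *Econometrica* 55, 251–276.

Götze, F., Naumov, A., Spokoiny, V. and Ulyanov, V. (2019). Large ball probabilities, Gaussian comparison and anti-concentration. *Bernoulli* 25, 2538–2563.

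Hyers, D. H. (1941). On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences* 27, 222–224.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Jansson, M. (2008). Semiparametric power envelopes for tests of the unit root hypothesis. *Econometrica* 76, 1103–1142.

Jansson, M. and Nielsen, M. Ø. (2012). Nearly efficient likelihood ratio tests of the unit root hypothesis. *Econometrica* 80, 2321–2332.

Johansen, S. (1988). Statistical analysis of cointegration vectors. *Journal of Economic Dynamics and Control* 12, 231–254.

Johansen, S. (1991). Estimation and hypothesis testing of cointegration vectors in Gaussian vector autoregressive models. *Econometrica* 59, 1551–1580.

Kallenberg, W. C. M. (1978). *Asymptotic Optimality of Likelihood Ratio Tests in Exponential Families*. Mathematical Centre Tracts 77, Amsterdam.

Kallenberg, W. C. M. (1981). Bahadur deficiency of likelihood ratio tests in exponential families. *Journal of Multivariate Analysis* 11, 506–531.

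Larsson, R. (1999). Approximation of the asymptotic distribution of the log likelihood ratio test for cointegration. *Econometric Theory* 15, 789–813.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

MacKinnon, J. G., Haug, A. A. and Michelis, L. (1999). Numerical distribution functions of likelihood ratio tests for cointegration. *Journal of Applied Econometrics* 14, 563–577.

Onatski, A. and Wang, C. (2018). Alternative asymptotics for cointegration tests in large VARs. *Econometrica* 86, 1465–1478.

Oosterhoff, J. and van Zwet, W. R. (1972). The likelihood ratio test for the multinomial distribution. *Proceedings of the Sixth Berkeley Symposium* 1, 31–49.

Saikkonen, P. and Lütkepohl, H. (2000). Trend adjustment prior to testing for the cointegrating rank of a vector autoregressive process. *Journal of Time Series Analysis* 21, 435–456.

Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* 6, 191–213.

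Whitehouse, J., Wu, Z. S. and Ramdas, A. (2023). Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100.

Zhou, B. (2023). Semiparametrically optimal cointegration test. arXiv:2305.08880.

Zhou, B., van den Akker, R. and Werker, B. J. M. (2019). Semiparametrically point-optimal hybrid rank tests for unit roots. *Annals of Statistics* 47, 2601–2638.
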